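# Global Representation Learnability of Nonlinear Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Jiang and Li (2023) showed that a one-layer sigmoid self-supervised learning (SSL) model has a local minimum capturing both a label-related and a hidden feature. Their theorem requires noise level $d^{-3/2}$, $d^2$ samples, and an initialization that already contains both features. We give a global theory of the same model. We determine all local minima of the empirical loss and prove that gradient descent converges linearly from Gaussian initialization. This holds for small constant noise, for every hidden-feature strength $\tau\ge1$, and, when $\tau$ is fixed, with nearly linear sample size. With $m$ neurons, both features are learned with probability $1-2^{1-m}+o(1)$. We bound the projection error from above and below by the same rate, which improves the earlier $O(d^{-0.2})$ to $O(d^{-3.8})$. We also treat any fixed numbers of label-related and hidden features. There the model merges all hidden features into one direction, contrary to the extension proposed by Yang et al.

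## 1 Introduction

Self-supervised learning trains an encoder without labels, so the encoder may keep features that a particular supervised task would discard. Methods such as BYOL (Grill et al. 2020) and SimSiam (Chen and He 2021) only ask two augmentations of a datapoint to have similar representations. A basic question is which features such training places in the weights.

Liu et al. (2021) answered this question for a linear encoder on a Gaussian mixture. Yang et al. (2023) considered two sigmoid neurons and data with a label-related feature $e_1$ and a hidden feature $f_1$ of strength $\tau$. They took weight decay $\alpha=1/800$, $\tau=\max\{7,d^{1/10}\}$, noise level $\rho=d^{-3/2}$ and $n=d^2$ samples. They proved that some local minimum nearly spans both features, and that gradient descent (GD) converges to it from a specified box.

In that box, the two neurons have $e_1$-coordinates in $(3.1,3.9)$ and $(-3.9,-3.1)$, and $f_1$-coordinates in $(8.5/\tau,9/\tau)$. The theorem therefore shows that the features are retained, but not that they are discovered. It also leaves open whether there are other local minima, and what happens when the noise does not vanish.

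We settle these questions. Our contributions are as follows.

1. For $P$ label-related and $Q$ hidden features, the loss of one neuron has exactly $2^P$ local minima, and all other critical points are strict saddles. We allow small constant noise and need $n\gtrsim\tau^2(\rho^2d+\log(2\tau))$ samples.
2. GD converges linearly to the minimum selected by the initial signs of the label-related coordinates. These coordinates may be as small as $\widetilde O(n^{-1/2})$. This covers Gaussian initialization and determines its success probability.
3. For the model of Yang et al., we find the exact order of the projection error. It is minimax optimal when $\tau$ is bounded.
4. For $Q\ge2$, every local minimum represents the hidden features only through their sum, up to sampling error.

## 2 Related Work

**Learning results of linear SSL models.** Linear encoders are analyzed by Liu et al. (2021), Tian, Chen and Ganguli (2021) and Ziyin et al. (2022). Bansal, Kavis and Sanghavi (2025) identify the subspaces selected by the InfoNCE and SimSiam losses on Gaussian mixtures, also for linear maps. Esser, Mukherjee and Ghoshdastidar (2023) observe that inner-product losses decouple across output coordinates, which encourages collapse. We use the same decoupling.

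**Learning results of nonlinear SSL models.** The closest work is Yang et al. (2023), and we know of no later improvement of its main theorem. We take from it the model and the plan of studying the noiseless loss first. For other objectives, Pokle et al. (2022) exhibit bad minima of non-contrastive losses, and Wen and Li (2022) show how a trainable prediction head diversifies neurons. Our model has no head.

**Guarantees for non-convex learning.** Mei, Bai and Montanari (2018) transfer critical points from a population risk to an empirical risk by uniform convergence. Here the population landscape must itself be determined, and we need relative error bounds because $\tau$ is unbounded. Chen, Chi, Fan and Ma (2019) control a small signal coordinate in phase retrieval by auxiliary sequences that are independent of certain signs in the data. Our Lemma 3 uses their idea of sign independence, applied to a whole set of reachable trajectories.

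## 3 Problem Formulation

### 3.1 Data Distribution

Let $e_1,\dots,e_P,f_1,\dots,f_Q\in\mathbb R^d$ be orthonormal, with $d>P+Q$, and put $f_0=0$. The $e_i$ are the label-related features and $f_1,\dots,f_Q$ are the hidden features. For $\tau\ge1$, define
$$\mathcal M=\{\pm e_i+\tau f_k:\ 1\le i\le P,\ 0\le k\le Q\},\qquad N=|\mathcal M|=2P(Q+1).$$
The data are $x_j=\mu_j+\rho\xi_j$, $j\in[n]$. Here $\mu_j$ is uniform on $\mathcal M$, $\xi_j\sim\mathcal N(0,I)$, and all these variables are independent. The distribution of Yang et al. is the case $P=Q=1$.

### 3.2 Model

**The SSL model.** Let $\sigma(z)=1/(1+e^{-z})$, and let $W\in\mathbb R^{m\times d}$ have rows $w_1,\dots,w_m$. With independent augmentations $\xi,\xi'\sim\mathcal N(0,\rho^2I)$, the objective is
$$L(W)=\alpha\|W\|_F^2-\frac1n\sum_{j=1}^n\mathbb E_{\xi,\xi'}\big\langle\sigma(W(x_j+\xi)),\sigma(W(x_j+\xi'))\big\rangle=\sum_{l=1}^m\ell(w_l).$$
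GD therefore updates each row separately, by $w(t+1)=w(t)-\eta\nabla\ell(w(t))$.

**Notations.** Let $E$ be the span of all features, and let $\Pi_U$ be the orthogonal projection onto a subspace $U$. We write a neuron as
$$w=y+v,\qquad y=\sum_{i=1}^Pa_ie_i+\sum_{k=1}^Qb_kf_k,\qquad v\perp E.$$
Norms without a subscript are Euclidean or operator norms. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. For $\delta\in(0,1)$, put
$$\Lambda=\log\frac{4m\tau}{\delta},\quad \epsilon=\rho\sqrt{\frac{d+\Lambda}{n}},\quad \nu=\rho+\epsilon,\quad \Delta=\sqrt{\frac{\rho^2d+\Lambda}{n}},\quad \beta=\frac{\log(2\tau)}{\tau}.$$
The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $P,Q,\alpha$ and the radius $R$ in Theorem 1.

## 4 SSL Learns Features from Random Initialization

### 4.1 The Learning Ability of SSL

**Theorem 1.** *Fix $P,Q\ge1$, $0<\alpha<1/(8N)$ and $R\ge5$. There are $\tau_0(P,Q,\alpha)\ge1$, with $\tau_0(1,1,1/800)=1$, and $\gamma=\gamma(P,Q,\alpha,R)>0$ with the following property. Suppose that*
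$$\tau\ge\tau_0,\qquad 0<\rho\le\gamma,\qquad n\ge\gamma^{-2}\tau^2(\rho^2d+\Lambda),\tag{1}$$
*and that $W(0)$ is independent of the data. Then the following hold with probability at least $1-\delta$.*

*(a) The loss $\ell$ has exactly $2^P$ local minima $w_\omega$, $\omega\in\{\pm1\}^P$. Every other critical point is a strict saddle. There are nonrandom numbers $\bar a\asymp1$ and $\bar b\asymp\beta$ such that*
$$\Big\|w_\omega-\bar a\sum_i\omega_ie_i-\bar b\sum_kf_k\Big\|\le C\Delta .$$

*(b) Let $0<\eta\le2/(1+\tau^2)$, and let a row $w(0)$ of $W(0)$ satisfy*
$$\|y(0)\|\le R,\qquad \nu\|v(0)\|\le2\gamma R,\qquad \min_i|a_i(0)|\ge\gamma^{-1}\sqrt{\Lambda/n}.\tag{2}$$
*Put $\omega_i=\operatorname{sign}a_i(0)$. Then no $a_i(t)$ ever changes sign, and*
$$\|w(t)-w_\omega\|\le e^{-c\eta t}\qquad\text{for all }t\ge C\eta^{-1}\log(n+\|w(0)\|).$$
*The same conclusion holds simultaneously for all starting points that satisfy (2) and $\min_i|a_i(0)|\ge1$.*

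Condition (1) gives $\nu\le2\gamma$, so the first two requirements in (2) hold whenever $\|w(0)\|\le R$. Nothing is assumed about the signs of the hidden coordinates.

By part (a), the local minima of $L$ are the $2^{Pm}$ matrices with rows $w_{\omega^1},\dots,w_{\omega^m}$. Call such a matrix *diverse* if the vectors $(\omega^l,1)$ span $\mathbb R^{P+1}$. For $P=1$, this means that both signs occur.

**Theorem 2.** *The event in Theorem 1 can be chosen so that the following also hold. Let $W$ be any local minimum of $L$, and let $\Pi$ be the projection onto its row space.*

*(a) If $Q=1$ and $W$ is diverse, then $1-\|\Pi e_i\|\le C\epsilon^2$ for all $i$, and $1-\|\Pi f_1\|\le C\epsilon^2/\beta^2$.*

*(b) If in addition $P=1$ and $d\ge C\Lambda$, then*
$$1-\|\Pi e_1\|\asymp\frac{\rho^2d}{n},\qquad 1-\|\Pi f_1\|\asymp\frac{\tau^2}{\log^2(2\tau)}\cdot\frac{\rho^2d}{n}.$$

*(c) For every $P$ and $Q$, each row $w$ of $W$ satisfies $|w^\top(f_k-f_{k'})|\le C\Delta$ for $k,k'\in[Q]$. The matrix $W$ is within $C\sqrt m\,\Delta$ of a matrix of rank at most $P+1$. If $P=1$, then $\|\Pi e_1\|^2+\sum_k\|\Pi f_k\|^2\le2$.*

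**Corollary 1.** *Assume (1), and draw the rows of $W(0)$ independently from $\mathcal N(0,I/d)$. Put*
$$\delta'=\delta+me^{-2d}+mP\gamma^{-1}\sqrt{d\Lambda/n}.$$
*With probability at least $1-(2^P-1)2^{1-m}-\delta'$, GD converges at the rate of Theorem 1(b) to a diverse minimum that satisfies Theorem 2. For $P=1$ this is sharp: with probability at least $2^{1-m}-\delta'$, GD converges to a matrix of rank one.*

*Proof.* Each row has norm at most $3$ with probability at least $1-e^{-2d}$, and $\Pr(|a_i(0)|<x)\le x\sqrt d$. So, outside an event of probability $\delta'$, both theorems apply and every row satisfies (2).

The initial sign patterns are independent and uniform. Write $\omega^l=\mathbf 1-2z^l$ with $z^l\in\{0,1\}^P$. If the vectors $(z^l,1)$ span $\mathbb F_2^{P+1}$, then they span $\mathbb R^{P+1}$, and so do the $(\omega^l,1)$. Otherwise all the $z^l$ lie in one of the $2(2^P-1)$ affine hyperplanes of $\mathbb F_2^P$. Each hyperplane has probability $2^{-m}$ of containing them all. For $P=1$, all signs agree with probability exactly $2^{1-m}$. ∎

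### 4.2 Discussion

**Comparison with the local theorem.** For $P=Q=1$ and $\alpha=1/800$, the results compare as follows.

| | Yang et al. (2023) | This paper |
|---|---|---|
| Local minima | existence of one | all of them |
| Initialization | a box near that minimum | (2), including Gaussian |
| Strength $\tau$ | $\max\{7,d^{1/10}\}$ | every $\tau\ge1$ |
| Noise $\rho$ | $d^{-3/2}$ | up to a small constant |
| Samples $n$ | $d^2$ | (1), and $n\gg m^2d\Lambda$ for a Gaussian start |
| Projection error | $O(\tau^3d^{-1/2})$ | exact order |

For large $d$, their parameters, step size and initialization box satisfy our hypotheses with $\delta=e^{-d^{1/10}}$. At those parameters, their projection bound is $O(d^{-0.2})$. Theorem 2 gives $\Theta(d^{-4})$ for $e_1$ and $\Theta(d^{-3.8}/\log^2d)$ for $f_1$. The distance to the noiseless minimum improves from $O(d^{-0.5})$ to $O(\Delta+\rho\tau)=O(d^{-0.95})$; see Step 4 of Appendix A. Corollary 1 also shows that their two-neuron model succeeds from a Gaussian start with probability tending to exactly $1/2$.

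**Many hidden features.** Yang et al. (Section 4.2) assert without proof that $P+Q$ neurons span all $P+Q$ features. Theorem 2(c) shows that this fails in our regime when $Q\ge2$. For example, with $P=1$ and $\alpha=1/800$, $Q=2$ and large $\tau$, every local minimum has rank at most two, whatever the width.

**Optimality of the rate.** Let $P=Q=1$, let $d$ be large, and suppose the features are unknown. A standard Fano argument shows that every estimator $\Pi$ of rank two has worst-case expected error
$$\mathbb E\,(2-\|\Pi e_1\|-\|\Pi f_1\|)\ge c\min\{1,\rho^2d/n\}.$$
Indeed, fix $f_1$ and a unit vector $e_0\perp f_1$. Take $e_1=\sqrt{1-\theta^2}\,e_0+\theta\zeta$, where $\zeta$ ranges over a $\frac12$-separated set of $e^{cd}$ unit vectors orthogonal to $e_0$ and $f_1$. The resulting projections $\Pi_E$ are $\theta/2$-separated in Frobenius norm, and the sample laws have pairwise divergence at most $2n\theta^2/\rho^2$. Choose $\theta=c\min\{1,\rho\sqrt{d/n}\}$ and use $\|\Pi-\Pi_E\|_F^2\le4(2-\|\Pi e_1\|-\|\Pi f_1\|)$. Thus the rate in Theorem 2(b) is optimal for bounded $\tau$.

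### 4.3 Proof Sketch of Main Theorem

We first locate the approximate critical points of the noiseless loss. Each has a small label-related coordinate or lies in one of $2^P$ convex regions. A relative error bound on the Hessian shows that the empirical loss is strongly convex on these regions, uniformly in $\tau$.

We then show that GD moves away from the hyperplanes $a_i=0$. The clusters $\pm e_i$ increase a small $|a_i|$, while the clusters containing a hidden feature may decrease it. This opposing force is controlled by the force that increases the hidden coordinates. Those coordinates stay bounded, so its time average is too small to stop the growth.

Finally, sampling error could reverse a small $a_i$, and a uniform bound on the gradient error is too weak to exclude this. We place the part of the trajectory that does not involve $e_i$ in a set whose Gaussian width does not grow with $d$. This reduces the additive error to $O(\sqrt{\Lambda/n})$ at all times.

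## 5 Conclusion

**Summary.** We have described every local minimum of the sigmoid SSL model and identified the one that GD selects. With one hidden feature, a few randomly initialized neurons recover all features. With several hidden features, the model keeps only their sum.

**Future work.** Our noise constant $\gamma$ is small and has not been optimized, and we compute $\tau_0$ only for the original model. The landscape at large noise and the case of deeper encoders remain open.

# Appendix

## A Proof of Theorem 1

We state four lemmas and deduce the theorem. The lemmas are proved in Appendix D, using the formulas in Appendix C. Constants $c,C$ never depend on $\gamma$, which is chosen last and sufficiently small. Condition (1) implies $\epsilon\le\Delta\le\gamma/\tau$.

Put
$$\lambda=2N\alpha\in(0,\tfrac14),\quad \kappa=\tfrac14-\lambda,\quad h=\eta/N\le\tfrac14,\quad R_*=0.8\sqrt{N/\lambda},\quad S_*=\lambda\sqrt Q\,R_*/\tau .$$
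We may assume $R\ge R_*$. Let $J=N\ell$ and $F=-\nabla J$, so that a GD step is $w^+=w+hF(w)$. Their noiseless versions are
$$J^0(w)=\tfrac\lambda2\|w\|^2-\sum_{\mu\in\mathcal M}\sigma(w^\top\mu)^2,\qquad F^0=-\nabla J^0 .$$
Write $p=(\sigma^2)'$, $q(a)=p(a)-p(-a)$, $u_k=\tau b_k$, and
$$S_k=\sum_{i=1}^P\big[p(u_k+a_i)+p(u_k-a_i)\big],\qquad S=\sum_{k=1}^QS_k .$$
Then
$$F^0_{a_i}=q(a_i)-\lambda a_i+\sum_{k=1}^Q\big[p(u_k+a_i)-p(u_k-a_i)\big],\qquad F^0_{b_k}=\tau S_k-\lambda b_k.\tag{3}$$
Since $q'(0)=1/4$, we can fix $\theta_0\in(0,1)$ with $q'\ge\frac14-\frac{\kappa}{100}$ on $[-\theta_0,\theta_0]$.

The first lemma locates the approximate critical points of $J^0$.

**Lemma 1.** *There are $\tau_0,\theta_1,c_0>0$, depending only on $P,Q,\alpha$, with $\tau_0(1,1,1/800)=1$ and $\sup_{a\ge\theta_1}q'(a)<\lambda$, such that the following holds for $\tau\ge\tau_0$. First, $S_*\le2\kappa/3$. Second, suppose that $\|y\|\le R_*$ and, for all $i$ and $k$,*
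$$b_k\ge0,\qquad |F^0_{a_i}|\le c_0,\qquad |F^0_{b_k}|\le c_0\tau .$$
*Then $S\le3\kappa/4$. Moreover, either $\min_i|a_i|<\theta_0$, or $\min_i|a_i|\ge\theta_1$ and $\min_ku_k\ge\max_i|a_i|+1$.*

Define the convex sets
$$\mathcal B=\{\|y\|\le R,\ \nu\|v\|\le2\gamma R\},$$
$$\mathcal C_\omega=\{\|y\|\le R_*,\ \|v\|\le1/\tau,\ \omega_ia_i\ge\theta_1,\ u_k\ge\omega_ia_i+1\ \text{ for all }i,k\}\subset\mathcal B .$$
The second lemma passes from $J^0$ to $J$.

**Lemma 2.** *With probability at least $1-\delta/3$, the following hold for all $w\in\mathcal B$.*

*(i) $|F_{a_i}-F^0_{a_i}|+|\partial_{a_i}(F_{a_i}-F^0_{a_i})|+\tau^{-1}|F_{b_k}-F^0_{b_k}|\le C\gamma$, and $h\|\nabla^2J\|\le1$.*

*(ii) $\|y^+\|^2\le(1-1.9h\lambda)\|y\|^2+1.2hN$, and $\|v^+\|\le(1-h\lambda/2)\|v\|+Ch\epsilon$.*

*(iii) If $\|v\|\le1/\tau$, then $\tau F_{b_k}=\tau^2S_k-\lambda u_k+O\big(\sqrt\gamma\,(1+|u_k|+\tau^2S_k)\big)$.*

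*(iv) If $w\in\mathcal C_\omega$, then $\nabla^2J(w)\succeq cI$.*

We work on this event from now on. Since $1.2/1.9<0.8^2$, part (ii) shows that $\mathcal B$ is invariant under GD. It also shows that every trajectory in $\mathcal B$ satisfies
$$\|y(t)\|\le R_*\ \text{ for }ht\ge C,\qquad \|v(t)\|\le e^{-h\lambda t/2}\|v(0)\|+C\epsilon.\tag{4}$$
For such a trajectory, put
$$\mathcal E_i(t)=F_{a_i}(w(t))-F^0_{a_i}(w(t)),\qquad M_i(t)=\max_{t'\le t}|a_i(t')|.$$

**Lemma 3.** *Outside a further event of probability $\delta/3$, every row of $W(0)$ that lies in $\mathcal B$ satisfies $|\mathcal E_i(t)|\le C\gamma M_i(t)+C\sqrt{\Lambda/n}$ for all $i$ and $t$.*

**Lemma 4.** *Let $w(0)\in\mathcal B$ and $a_i(0)\ne0$. If $|\mathcal E_i(t)|\le\sqrt\gamma\,M_i(t)$ for all $t$, then $a_i(t)$ keeps its sign, and $|a_i(t)|\ge c\min\{1,e^{cht}|a_i(0)|\}$.*

**Proof of Theorem 1.**

*Step 1: the hidden coordinates become nonnegative.* Let $w\in\mathcal B$ with $\|v\|\le1/\tau$. If $|u_k|\le1$, then $S_k\ge c$, and Lemma 2(iii) gives $\tau F_{b_k}\ge-\lambda u_k+c$. If $|u_k|\ge1$, it gives $\tau F_{b_k}\ge-\lambda u_k-\lambda|u_k|/4$. Hence
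$$u_k^+\ge(1-h\lambda/2)u_k+ch\quad\text{if }u_k<0,\qquad u_k^+\ge(1-2h\lambda)u_k\ge0\quad\text{if }u_k\ge0 .$$
Combine this with (4), $|u_k|\le\tau R$ and $\tau\le\sqrt n$. Every trajectory in $\mathcal B$ then satisfies
$$\|y(t)\|\le R_*,\qquad \|v(t)\|\le1/\tau,\qquad b_k(t)\ge0\ \text{ for all }k\tag{5}$$
for all $t\ge t_0:=\lceil Ch^{-1}\log(n+\|w(0)\|)\rceil$.

*Step 2: convergence.* For a row of $W(0)$ satisfying (2), Lemma 3 gives $|\mathcal E_i(t)|\le C\gamma M_i(t)$. For any starting point in $\mathcal B$ with $\min_i|a_i(0)|\ge1$, Lemma 2(i) gives the same bound. So Lemma 4 applies in both cases. After enlarging the constant in $t_0$, we have $\omega_ia_i(t)\ge c_1>0$ for all $t\ge t_0$.

We claim that there is a constant $c_2>0$ such that
$$t\ge t_0\ \text{ and }\ \|F(w(t))\|\le c_2\quad\Longrightarrow\quad w(t)\in\mathcal C_\omega.\tag{6}$$
For small $c_2$ and $\gamma$, Lemma 2(i) and (5) verify the hypotheses of Lemma 1, so $S\le3\kappa/4$. If some $|a_i|<\theta_0$, then (10) below gives $|F^0_{a_i}|\ge0.24\kappa c_1$. This contradicts $|F^0_{a_i}|\le c_2+C\gamma$. The other alternative in Lemma 1 gives (6).

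By Lemma 2(i), $J(w^+)\le J(w)-\frac h2\|F(w)\|^2$. Since $J$ is bounded below, $F(w(t))\to0$. By (6), every limit point is a critical point in $\mathcal C_\omega$. By Lemma 2(iv), there is at most one such point, and it is a strict local minimum. Call it $w_\omega$; then $w(t)\to w_\omega$. Starting from $\sum_i\omega_ie_i\in\mathcal B$ shows that $w_\omega$ exists for every $\omega$.

The rate follows by the standard Polyak–Łojasiewicz argument. Let $D_t=J(w(t))-J(w_\omega)\ge0$. For $t\ge t_0$ we have $D_t\le C$, and also $\|F(w(t))\|^2\ge cD_t$. The latter is immediate when $\|F\|>c_2$, and otherwise follows from (6) and strong convexity. Therefore
$$D_{t+1}\le(1-ch)D_t,\qquad \sqrt{D_t}-\sqrt{D_{t+1}}\ge ch\|F(w(t))\|=c\|w(t+1)-w(t)\| .$$
Summing gives $\|w(t)-w_\omega\|\le C\sqrt{D_t}\le Ce^{-ch(t-t_0)}$. This proves (b).

*Step 3: all critical points.* Since $z\sigma'(z)\le1/4$, differentiating the loss along $w$ gives $\langle w,\nabla\ell(w)\rangle\ge2\alpha\|w\|^2-1/2$ on all of $\mathbb R^d$. So every critical point has $\|w\|^2\le N/(2\lambda)\le R_*^2$. It is a fixed point of GD in $\mathcal B$, so it satisfies (5) and
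$$\|v\|\le C\epsilon.\tag{7}$$
By Lemmas 1 and 2(i), it either lies in some $\mathcal C_\omega$ and equals $w_\omega$, or has $S\le3\kappa/4$ and some $|a_i|<\theta_0$. In the second case, (10) gives $\partial_{a_i}^2J\le-0.24\kappa+C\gamma<0$, so the point is a strict saddle.

*Step 4: location of the minima.* On $\mathcal C_\omega$ we have $u_k\ge1$ and $S_k\asymp e^{-u_k}$. At $w_\omega$, Lemma 2(iii) therefore gives
$$u_ke^{u_k}\asymp\tau^2,\qquad\text{and hence}\qquad b_k\asymp\beta.\tag{8}$$

Let $\bar J=\mathbb EJ$. Neither $\bar J$ nor $\mathcal C_\omega$ depends on $n$. Let $n\to\infty$ with the other parameters fixed. Then (1) continues to hold, and $J\to\bar J$ in $C^2(\mathcal C_\omega)$ in probability by the uniform law of large numbers. It follows that $\nabla^2\bar J\succeq cI$ on $\mathcal C_\omega$, and that $\bar J$ has a unique critical point $\bar w_\omega$ there, which satisfies (8).

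The function $\bar J$ is invariant under signed permutations of the $e_i$, permutations of $f_1,\dots,f_Q$, and $v\mapsto-v$. Uniqueness then forces
$$\bar w_\omega=\bar a\sum_i\omega_ie_i+\bar b\sum_kf_k,\qquad \bar a\in[\theta_1,R_*],\qquad \bar b\asymp\beta .$$

Strong convexity of $J$ gives $\|w_\omega-\bar w_\omega\|\le C\|F(\bar w_\omega)\|$. By (E4) in Appendix D, the component of $F(\bar w_\omega)$ in $E^\perp$ has norm at most $C\epsilon$.

By (12), each coordinate of $F(\bar w_\omega)$ in $E$ is an average of independent centered variables. Their terms are sub-Gaussian with constant norm, except for the term $N\tau\psi_j\mathbf 1\{f_k^\top\mu_j=\tau\}$. That term is at most $C\tau$. By (11) and (8), its second moment is at most $C\tau^2e^{-2\tau\bar b}\le C\bar b^2\le C$. Bernstein's inequality bounds all these coordinates, for all $\omega$, by
$$C\big(\sqrt{\Lambda/n}+\tau\Lambda/n\big)\le C\sqrt{\Lambda/n}$$
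with probability at least $1-\delta/6$. This proves (a).

For the comparison in Section 4.2, note that (12) gives $\|\nabla\bar J-\nabla J^0\|\le C\rho\tau$ on $\mathcal C_\omega$. Letting $\rho\to0$ shows that $J^0$ has a critical point in $\mathcal C_\omega$. By strong convexity, it is within $C\rho\tau$ of $\bar w_\omega$. ∎

## B Proof of Theorem 2

(a) Choose $P+1$ rows whose vectors $(\omega^l,1)$ form the columns of an invertible matrix $\Omega$. There are finitely many such matrices, so $\|\Omega^{-1}\|\le C$. Let $Y$ and $V$ have as columns the components of these rows in $E$ and $E^\perp$. Since $\Delta\le C\gamma\beta$, Theorem 1(a) gives
$$Y=\operatorname{diag}(\bar a,\dots,\bar a,\bar b)\,\big(\Omega+O(\gamma)\big).$$
Consequently
$$\|Y^{-1}e_i\|\asymp1,\qquad \|Y^{-1}f_1\|\asymp1/\beta,\qquad \|Yx\|\ge c\beta\|x\|\ \text{ for all }x .$$
For a feature $e$, put $x^*=Y^{-1}e$. The vector $e+Vx^*$ lies in the row space of $W$. By (7),
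$$1-\|\Pi e\|\le1-\|\Pi e\|^2\le\|Vx^*\|^2\le C\epsilon^2\|x^*\|^2 .$$

(b) The row space is now exactly the span of $w_+$ and $w_-$. We first show that $\|Vx\|\ge c\epsilon\|x\|$ for all $x\in\mathbb R^2$. We use the set $T_E$ and the vectors $\psi^E(w)\in T_E$ from the proof of (E4). Stationarity, (12), (13) and (7) give
$$\lambda_{w_\pm}v_\pm=\frac{N\rho}{n}\Pi_{E^\perp}\Xi^\top\psi^E(w_\pm)+O(\gamma^2\epsilon),\qquad \lambda_{w_\pm}\asymp1 .$$
By (E2), $\psi^E(w_\pm)$ is within $C\gamma\sqrt n$ of $(p(w_\pm^\top\mu_j))_j$.

Let $a$ and $-a'$ be the $e_1$-coordinates of $w_+$ and $w_-$, so that $a,a'\in[\theta_1,R_*]$. The values $p(w_\pm^\top\mu)$ on the two clusters $\mu=\pm e_1$ form a bounded $2\times2$ matrix. Its determinant is $p(a)p(a')(1-e^{-a-a'})\ge c$. Together with (E1), this gives
$$\|x_1\psi^E(w_+)+x_2\psi^E(w_-)\|\ge c\sqrt n\,\|x\| .$$
The set $\{x_1\psi+x_2\psi':\psi,\psi'\in T_E,\ \|x\|\le1\}$ is independent of $\Xi\Pi_{E^\perp}$. It has width at most $C\sqrt{n\Lambda}$ and radius at most $C\sqrt n$. By Fact 1, outside an event of probability $\delta/6$,
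$$\|Vx\|\ge\frac\rho n\Big(c\sqrt{(d-2)n}-C\sqrt{n\Lambda}\Big)\|x\|-C\gamma^2\epsilon\|x\|\ge c\epsilon\|x\|,$$
where we used $d\ge C\Lambda$. Since $\epsilon\le\beta$, we obtain
$$1-\|\Pi e\|^2=\min_x\big(\|Y(x-x^*)\|^2+\|Vx\|^2\big)\ge c\epsilon^2\min_x\big(\|x-x^*\|^2+\|x\|^2\big)\ge c\epsilon^2\|x^*\|^2 .$$
This matches (a), and $\epsilon^2\asymp\rho^2d/n$. The failure probabilities in the two theorems sum to at most $\delta$.

(c) The first two claims follow from Theorem 1(a). If $P=1$, every row equals $w_+$ or $w_-$, so $\operatorname{tr}\Pi\le2$. ∎

## C Detailed Formulas

**The activation.** We have $p=2\sigma^2(1-\sigma)$, $p'=(2-3\sigma)p$ and $p''=(4-15\sigma+12\sigma^2)p$. So $p$ increases up to $\log2$ and then decreases. The following elementary bounds hold for all $z$:
$$0<p\le\tfrac8{27},\quad |p'|\le\tfrac16,\quad -p\le p'\le2p,\quad p(z)\le2e^{-z},\quad p(-z)=e^{-z}p(z),\quad |z|p(z)\le\tfrac12.\tag{9}$$
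For the second, use $\sigma(1-\sigma)\le\frac14$, $\sigma(2-3\sigma)\le\frac13$ and $(1-\sigma)(3\sigma-2)\le\frac1{12}$. For the last, use $\sigma'(z)\le1/(4+z^2)$.

With $H=\tanh(a/2)$,
$$q(a)=\tfrac12H(1-H^2)=\tfrac14(1-H^4)\tanh a,\qquad q'(a)=\tfrac14(1-H^2)(1-3H^2).$$
Thus $q(a)/a$ decreases from $1/4$ to $0$ on $(0,\infty)$, with negative derivative. Also $q'<0$ on $[3/2,\infty)$.

For $a\ge0$, the bound $p'\ge-p$ gives $p(u+a)\ge e^{-2a}p(u-a)$. Hence $p(u-a)-p(u+a)\le[p(u-a)+p(u+a)]\tanh a$. Substituting in (3), and using $p'\ge-p$ again for the derivative,
$$\operatorname{sign}(a_i)F^0_{a_i}\ge q(|a_i|)-\lambda|a_i|-S\tanh|a_i|,\qquad \partial_{a_i}F^0_{a_i}\ge q'(a_i)-\lambda-S.\tag{10}$$

**The empirical loss.** Let $\Phi(z,s)=(\mathbb E\,\sigma(z+\sqrt s\,g))^2$ with $g\sim\mathcal N(0,1)$. Then
$$J(w)=\tfrac\lambda2\|w\|^2-\frac Nn\sum_j\Phi(w^\top x_j,\rho^2\|w\|^2),\qquad \Phi_z(z,0)=p(z).$$
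By the heat equation, an $s$-derivative of $\mathbb E\,\sigma(z+\sqrt s\,g)$ equals half its second $z$-derivative. Moreover $|\sigma^{(k)}|\le C_k\sigma'$ for $k\ge1$, and $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz. Therefore every partial derivative $\Theta$ of $\Phi$ of order one, two or three satisfies
$$|\Theta(z,s)|\le Cp(z)\qquad(z\in\mathbb R,\ 0\le s\le1).\tag{11}$$

On $\mathcal B$ we have $\rho^2\|w\|^2\le C\gamma^2$. Evaluate all derivatives of $\Phi$ at $(w^\top x_j,\rho^2\|w\|^2)$, and let $\psi(w)\in\mathbb R^n$ have entries $\psi_j=\Phi_z$. For a unit vector $\zeta$,
$$\begin{aligned}F(w)&=-\lambda_ww+\frac Nn\sum_j\psi_jx_j,\qquad \lambda_w=\lambda-\frac{2N\rho^2}{n}\sum_j\Phi_s=\lambda+O(\rho^2),\\ \zeta^\top\nabla^2J\,\zeta&=\lambda_w-\frac Nn\sum_j\Big[\Phi_{zz}(\zeta^\top x_j)^2+4\rho^2\Phi_{zs}(\zeta^\top x_j)(\zeta^\top w)+4\rho^4\Phi_{ss}(\zeta^\top w)^2\Big].\end{aligned}\tag{12}$$

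## D Auxiliary Lemmas

### D.1 Proof of Lemma 1

By (3), the hypotheses imply $S\le S_*+Qc_0$.

**Large $\tau$.** Let $a_*>0$ solve $q(a)=\lambda a$. For $a\ge a_*$ we have $q'(a)<q(a)/a\le\lambda$. So we can choose $\theta_1\in(0,a_*)$ with $\sup_{a\ge\theta_1}q'(a)<\lambda$. When $\lambda=1/100$, we take $\theta_1=3/2$.

By taking $\tau_0$ large and $c_0$ small, we make $S_*$ and $S$ as small as we wish. By (3), $|q(a_i)-\lambda a_i|\le c_0+S$. This excludes $|a_i|\in[\theta_0,\theta_1]$, where $q(a)-\lambda a$ is bounded away from zero. Also $p(u_k-|a_i|)\le S$ and $u_k-|a_i|\ge-R_*$. Once $S<\min_{[-R_*,1]}p$, these force $u_k-|a_i|>1$.

**The case $P=Q=1$, $\alpha=1/800$.** Here $\lambda=0.01$ and $R_*=16$, so $S_*=0.16/\tau\le2\kappa/3$ for every $\tau\ge1$. It remains to treat $\tau$ in a compact interval. By compactness and the symmetry $a\mapsto-a$, it suffices to prove the following claim: *for $\tau\ge1$, every zero of $F^0$ with $\|y\|\le16$ and $a>0$ has $a>3/2$ and $u>a+1$.*

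Suppose that $0<a\le3/2$. Then $q(a)/\tanh a=(1-H^4)/4>0.2$, $a/\tanh a\le2.5$ and $S\le0.16$. By (10), $F^0_a\ge(0.2-0.025-0.16)\tanh a>0$. Hence $a>3/2$.

Now put $A=p(u+a)$ and $B=p(u-a)$. The equations $F^0=0$ give $u>0$ and
$$A+B\le u/100,\qquad A-B=a/100-q(a).$$
In particular $a/100\le p(a)+A\le4e^{-a}$, so $a<4.5$.

Suppose that $a\ge4.1$. Since $q(a)\le q(4.1)<0.0311$, we have $A-B>0.0099$, and so $u>0.99$. From $0.0099<A\le2e^{-u-4.1}$ we get $u<1.21$. Therefore $2B<0.0121-0.0099=0.0022$. But $-3.51<u-a<0$ gives $B>p(-3.51)>0.0016$, a contradiction. Hence $a<4.1$.

Finally, suppose that $u\le a+1$. Then $u<5.1$ and $u-4.1<u-a\le1$. We use the unimodality of $p$ and $p(1)>0.28$ in three ranges.

- If $u\ge3.4$, then $B\ge p(-0.7)>0.14>u/100$.
- If $2.3\le u\le3.4$, then $B\ge p(-1.8)>0.034\ge u/100$.
- If $u\le2.3$, then $A+B\ge\varphi(u):=p(u+4.1)+p(u-4.1)$. The function $\varphi$ is convex on $[0,2.3]$, because $p''>0$ wherever $\sigma\le1/4$ or $\sigma\ge0.9$. Direct evaluation gives $\varphi(1.5)>0.0162$ and $0.0087<\varphi'(1.5)<0.0088$. The tangent line at $1.5$ then gives $\varphi(u)-u/100\ge0.0012-0.0013\cdot0.8>0$.

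Each case contradicts $A+B\le u/100$. ∎

### D.2 A Gaussian Width Bound

For bounded $T\subset\mathbb R^n$, let $\operatorname{rad}(T)=\sup_{x\in T}\|x\|$ and $\operatorname{gw}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_n)$.

**Fact 1** (Liaw et al. 2017, Theorem 1.4 of the arXiv version). *Let $A$ be a $k\times n$ matrix with independent standard Gaussian entries, or independent uniform signs. For $u\ge1$, with probability at least $1-e^{-u^2}$,*
$$\sup_{x\in T}\big|\|Ax\|-\sqrt k\,\|x\|\big|\le C\big(\operatorname{gw}(T)+u\operatorname{rad}(T)\big).$$

We also use two standard facts (Vershynin 2018). By the Sudakov–Fernique inequality, a $K$-Lipschitz map increases width by a factor of at most $K$. By Gaussian concentration, a union of $k$ sets of radius at most $r$ has width at most the largest of their widths plus $Cr\sqrt{\log k}$.

For $Z,\mathcal R\subset\mathbb R^n$, apply $\Phi_z$ coordinatewise and define
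$$\Psi(Z,\mathcal R)=\{\Phi_z(z+r,s):\ z\in Z,\ r\in\mathcal R,\ s\in[0,1]\}.$$

**Lemma 5.** *Suppose that $Z$ lies in a subspace of dimension at most $P+Q$, that $\operatorname{rad}(Z)\le C\tau\sqrt n$, and that $\mathcal R$ is bounded. Then $\Psi(Z,\mathcal R)$ has radius at most $C\sqrt n$ and width at most $C\sqrt{n\Lambda}+C\operatorname{gw}(\mathcal R)$.*

*Proof.* The radius bound follows from (11). Cover $Z$ by $(C\tau)^{P+Q}$ balls of radius $\sqrt n$ in its subspace. By (11), the map $(z,r,\sqrt n\,s)\mapsto\Phi_z(z+r,s)$ is $C$-Lipschitz. So each ball contributes a set of width at most $C(\sqrt n+\operatorname{gw}(\mathcal R))$. Taking the union adds at most $C\sqrt{n\log(2\tau)}$. ∎

### D.3 Proof of Lemma 2

Let $X$ and $\Xi$ be the matrices with rows $x_j$ and $\xi_j$, and let $n_\mu=\#\{j:\mu_j=\mu\}$. We claim that the following hold with probability at least $1-\delta/3$.

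- **(E1)** $|Nn_\mu/n-1|\le C\gamma$ for all $\mu\in\mathcal M$.
- **(E2)** $\|\rho\,\Xi\|\le C\nu\sqrt n$.
- **(E3)** $\frac1n\sum_j\min\{\tau^2,Y_j\}\le C\sqrt\gamma$, where $Y_j=\sqrt\gamma\,e^{\|\Pi_E\xi_j\|}$.
- **(E4)** For $U=E$ and for each $U=E\cap f_k^\perp$, and for all $w\in\mathcal B$,
$$\frac\rho n\|\Pi_{U^\perp}\Xi^\top\psi(w)\|\le C\epsilon+C\gamma^2\|\Pi_{U^\perp}w\| .$$

Here (E1) is Hoeffding's inequality, and (E2) is the usual bound on the norm of a Gaussian matrix. For (E3), Bernstein's inequality bounds the average by $2\mathbb EY_1+C\tau^2\Lambda/n\le C\sqrt\gamma$.

For (E4), let $z(y)=(y^\top(\mu_j+\rho\Pi_U\xi_j))_j$, so that $Xw=z(y)+\rho\,\Xi\Pi_{U^\perp}w$. Put
$$\psi^U(w)=\Phi_z(z(y),\rho^2\|w\|^2)\in T_U:=\Psi\big(\{z(y):\|y\|\le R\},\{0\}\big).$$
The set $T_U$ is independent of $\Xi\Pi_{U^\perp}$. Lemma 5 applies to it whenever $\Xi\Pi_U$ satisfies the bound in (E2). Conditionally on the $\mu_j$ and $\Xi\Pi_U$, Fact 1 then gives $\frac\rho n\|\Pi_{U^\perp}\Xi^\top\psi\|\le C\epsilon$ for all $\psi\in T_U$. Two applications of (E2) give
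$$\frac\rho n\big\|\Xi^\top(\psi(w)-\psi^U(w))\big\|\le C\gamma^2\|\Pi_{U^\perp}w\|.\tag{13}$$
This proves (E4).

**(i)** On $\mathcal B$, (E2) gives $\|\rho\,\Xi w\|\le C\gamma\sqrt n$. So for $w\in\mathcal B$, $0\le s\le C\gamma^2$ and $\Theta\in\{\Phi_z,\Phi_{zz}\}$,
$$\frac1n\sum_j\big|\Theta(w^\top x_j,s)-\Theta(w^\top\mu_j,0)\big|^2\le C\gamma^2.\tag{14}$$
The three comparisons follow from (12), (14), (E1), (E2) and the Cauchy–Schwarz inequality. By (9) and (12), $\|\nabla^2J\|\le\lambda+N(\frac16+C\gamma)(1+\tau^2)$. Hence $h\|\nabla^2J\|\le\frac1{16}+\frac13+C\gamma\le1$.

**(ii)** The bound on $v^+$ follows from (12) and (E4) with $U=E$. Next, $y^+=(1-h\lambda_w)y+h\Gamma$, where $\Gamma=\frac Nn\sum_j\psi_j\Pi_Ex_j$. By (9) and (11),
$$0\le\psi_j\le\tfrac8{27}+C\gamma,\qquad \psi_j\,w^\top x_j\le\tfrac12+C\gamma .$$
With (E2), these give $\langle y,\Gamma\rangle\le N/2+C\gamma$ and $\|\Gamma\|\le0.3N\sqrt{1+\tau^2}$. Thus $h\|\Gamma\|^2\le0.18N$. Since $h\lambda\le1/16$, we also have $(1-h\lambda_w)^2\le1-1.9h\lambda$. Expanding $\|y^+\|^2$ proves the claim.

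**A relative error bound.** Suppose that $\|v\|\le1/\tau$, and write $p_\mu=p(w^\top\mu)$. We claim that for $\Theta\in\{\Phi_z,\Phi_{zz},\Phi_{zs}\}$ and each $\mu$,
$$\frac1n\sum_{j:\mu_j=\mu}\big|\Theta(w^\top x_j,\rho^2\|w\|^2)-\Theta(w^\top\mu,0)\big|\le C\sqrt\gamma\,(p_\mu+\tau^{-2}).\tag{15}$$
By (E2), the fraction of indices with $|\rho v^\top\xi_j|>\sqrt\gamma$ is at most $C\gamma/\tau^2$, and each of their terms is at most $C$.

For the other indices, $|w^\top(x_j-\mu)|\le\sqrt\gamma+\gamma R\|\Pi_E\xi_j\|$. By (11) and $p(z+x)\le e^{2|x|}p(z)$, their terms are at most
$$C\min\{1,p_\mu Y_j\}\le C(p_\mu+\tau^{-2})\min\{\tau^2,Y_j\}.$$
Now (E3) proves (15).

**(iii)** By (12),
$$\tau F_{b_k}=-\lambda_wu_k+\frac{N\tau^2}{n}\sum_{j:f_k^\top\mu_j=\tau}\psi_j+\frac{N\tau\rho}{n}f_k^\top\Xi^\top\psi .$$
By (15) and (E1), the middle term is $\tau^2S_k+O(\sqrt\gamma(1+\tau^2S_k))$. By (E4) with $U=E\cap f_k^\perp$, the last term has size at most $C\tau\epsilon+C\gamma^2(|u_k|+1)$. Since $\tau\epsilon\le\gamma$, this proves (iii).

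**(iv)** Fix a unit vector $\zeta$, and put $\Sigma=1+\sum_\mu p_\mu(\zeta^\top\mu)^2$. Since $(\zeta^\top\mu)^2\le2\tau^2$, the bounds (15), (11) and (E1) give
$$\frac Nn\sum_j\Phi_{zz}(\zeta^\top\mu_j)^2=\sum_\mu p'(w^\top\mu)(\zeta^\top\mu)^2+O(\sqrt\gamma\,\Sigma),\qquad \frac1n\sum_j(|\Phi_{zz}|+|\Phi_{zs}|)(\zeta^\top\mu_j)^2\le C\Sigma .$$
Moreover,
$$\big|(\zeta^\top x_j)^2-(\zeta^\top\mu_j)^2\big|\le\gamma(\zeta^\top\mu_j)^2+2\gamma^{-1}(\rho\,\zeta^\top\xi_j)^2 .$$
So, by (E2), replacing $\zeta^\top\mu_j$ by $\zeta^\top x_j$ changes the two sums by $O(\gamma\Sigma)$. Using $|\zeta^\top x_j|\le1+(\zeta^\top x_j)^2$, the remaining terms of (12) are $O(\gamma^2\Sigma)$. Hence
$$\zeta^\top\nabla^2J\,\zeta\ge\lambda-\sum_\mu p'(w^\top\mu)(\zeta^\top\mu)^2-C\sqrt\gamma\,\Sigma .$$

On $\mathcal C_\omega$, the clusters $\pm e_i$ contribute $\sum_iq'(a_i)(\zeta^\top e_i)^2\le\lambda-c$ to the sum, and at most $C$ to $\Sigma$. Every other cluster has $w^\top\mu\ge1$, so $-p'(w^\top\mu)\ge(3\sigma(1)-2)p_\mu\ge0.19\,p_\mu$. This absorbs its contribution to $C\sqrt\gamma\,\Sigma$, and (iv) follows. ∎

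### D.4 Proof of Lemma 3

Fix an index $i$ and a row, and condition on its initial value $w(0)\in\mathcal B$. Write $a_t=a_i(t)$, $s_t=\rho^2\|w(t)\|^2$ and $\lambda_t=\lambda_{w(t)}\in[\lambda/2,2\lambda]$. Let $U=E+\mathbb Rw(0)$ and $U'=U\cap e_i^\perp$. Decompose
$$Xw(t)=a_t\chi+z_t+r_t,\qquad \chi=Xe_i,\quad z_t=X\Pi_{U'}w(t),\quad r_t=X\Pi_{U^\perp}w(t).$$
Then $r_0=0$, and (12) gives
$$r_{t+1}=(1-h\lambda_t)r_t+hG\,\Phi_z(a_t\chi+z_t+r_t,s_t),\qquad G=\frac{N\rho^2}{n}\,\Xi\,\Pi_{U^\perp}\Xi^\top .$$
By (E2), $\|G\|\le C\gamma^2$.

**Removing the coordinate $e_i$.** Define $\bar r_0=0$ and
$$\bar\psi_t=\Phi_z(z_t+\bar r_t,s_t),\qquad \bar r_{t+1}=(1-h\lambda_t)\bar r_t+hG\bar\psi_t .$$
Since $\|\chi\|\le C\sqrt n$,
$$\|r_{t+1}-\bar r_{t+1}\|\le(1-h\lambda/2+Ch\gamma^2)\|r_t-\bar r_t\|+Ch\gamma^2\sqrt n\,|a_t| .$$
By induction,
$$\|r_t-\bar r_t\|\le C\gamma^2\sqrt n\,M_i(t).\tag{16}$$

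**The reachable set.** The vectors $\bar\psi_t$ still depend on $\chi$ through $z_t$, $s_t$ and $\lambda_t$. We now place them in a set that does not. Let $Z=X\Pi_{U'}\mathcal B$, which satisfies the hypotheses of Lemma 5 by (E2). Define the increasing convex sets
$$\mathcal R_0=\{0\},\qquad \mathcal R_{t+1}=\operatorname{conv}\Big(\{0\}\cup\tfrac2\lambda G\,\Psi(Z,\mathcal R_t)\Big).$$
The vector $\bar r_{t+1}$ combines $\bar r_t$ and $\frac2\lambda G\bar\psi_t$ with weights $1-h\lambda_t$ and $h\lambda/2$. These weights are nonnegative and sum to at most one. So $\bar r_t\in\mathcal R_t$ for all $t$, by induction. Lemma 5 gives
$$\operatorname{gw}(\mathcal R_{t+1})\le C\gamma^2\big(\sqrt{n\Lambda}+\operatorname{gw}(\mathcal R_t)\big),$$
and hence $\operatorname{gw}(\mathcal R_t)\le\sqrt{n\Lambda}$ for all $t$. By monotone convergence and Lemma 5, the set $T=\Psi(Z,\bigcup_t\mathcal R_t)$ has width at most $C\sqrt{n\Lambda}$. It contains every $\bar\psi_t$.

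Now condition also on $I=\{j:e_i^\top\mu_j\ne0\}$ and on the projections of all $\mu_j$ and $\xi_j$ onto $e_i^\perp$. These determine $T$, and the width bound used (E2) only for $\Xi\Pi_{e_i^\perp}$. Conditionally, $\chi$ is a vector of independent uniform signs on $I$, plus $\rho$ times an independent standard Gaussian vector. Apply Fact 1 with $k=1$ to each part. Outside an event of probability $\delta/(3mP)$,
$$\sup_t|\langle\chi,\bar\psi_t\rangle|\le\sup_{\psi\in T}|\langle\chi,\psi\rangle|\le C\sqrt{n\Lambda}.\tag{17}$$

**Conclusion.** Put $\psi'_t=\Phi_z(z_t+r_t,s_t)$. By (12),
$$F_{a_i}(w(t))=-\lambda_ta_t+\frac Nn\langle\chi,\psi(w(t))-\psi'_t\rangle+\frac Nn\langle\chi,\psi'_t-\bar\psi_t\rangle+\frac Nn\langle\chi,\bar\psi_t\rangle .$$
Let $w^\theta=w(t)-\theta a_te_i\in\mathcal B$ for $\theta\in[0,1]$. By (14), (E1) and (E2), the second term equals
$$a_t\int_0^1\frac Nn\sum_j\chi_j^2\,\Phi_{zz}(x_j^\top w^\theta,s_t)\,d\theta=a_t\int_0^1\sum_\mu(e_i^\top\mu)^2p'(\mu^\top w^\theta)\,d\theta+O(\gamma|a_t|).$$
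Since $F^0_{a_i}$ vanishes at $a_i=0$, this is $F^0_{a_i}(w(t))+\lambda a_t+O(\gamma|a_t|)$. The third term is $O(\gamma^2M_i(t))$ by (16), and the fourth is $O(\sqrt{\Lambda/n})$ by (17). A union bound over the rows and over $i$ completes the proof. ∎

### D.5 Proof of Lemma 4

Let $S(t)$ be the value of $S$ at $w(t)$. By (3) and Lemma 2(i),
$$hS_k(t)=\frac{b_k(t+1)-b_k(t)}{\tau}+\frac{h\lambda b_k(t)}{\tau}+O(h\gamma).$$
Sum over $k$ and $t$, and use $\sum_kb_k\le\sqrt Q\,\|y\|$, (4) and $S_*\le2\kappa/3$. For all $t_1\le t_2$, this gives
$$h\sum_{t_1\le t<t_2}S(t)\le C+\big(\tfrac23\kappa+C\gamma\big)h(t_2-t_1).\tag{18}$$

Write $a_t=a_i(t)\operatorname{sign}a_i(0)$. Call step $t$ *safe* if $a_t>0$ and $|\mathcal E_i(t)|\le\kappa a_t/100$. Since $\eta\le1$, (9) gives $hS\le0.3$. So, by (10), every safe step has $a_{t+1}\ge a_t/2$. If also $a_t\le\theta_0$, then
$$a_{t+1}\ge a_t\big(1+0.98h\kappa-hS(t)\big)\ge a_t(1+0.98h\kappa)(1-hS(t))\ge a_t\,e^{0.9h\kappa-1.2hS(t)} .$$
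Combine this with (18). There is a constant $c_*\in(0,1]$ such that any $k$ consecutive safe steps with $a_t\le\theta_0$ multiply $a_t$ by at least $c_*e^{\kappa hk/20}$.

Suppose that all steps before $t$ are safe, and let $t_1\le t$. Split $[t_1,t)$ at the last time $t'$ with $a_{t'}>\theta_0$, if there is one. At that time $a_{t'+1}\ge\theta_0/2$. In either case,
$$a_t\ge c_*\min\big\{\theta_0/2,\ e^{\kappa h(t-t_1)/20}a_{t_1}\big\}.\tag{19}$$
Choose $t_1$ so that $a_{t_1}=M_i(t)$. Since $M_i(t)\le R$, we get $a_t\ge c_*\theta_0M_i(t)/(2R)$. Therefore
$$|\mathcal E_i(t)|\le\sqrt\gamma\,M_i(t)\le\frac{2R\sqrt\gamma}{c_*\theta_0}\,a_t\le\frac{\kappa a_t}{100}$$
for small $\gamma$, so step $t$ is safe. By induction, every step is safe. Taking $t_1=0$ in (19) proves the lemma. ∎
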